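\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\title{Hardy--Krause variation of observables\\ in the presence of shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koksma--Hlawka bound for neural networks trained on low-discrepancy points requires the learned map to have finite Hardy--Krause variation. We determine when this holds for observables of a one-dimensional scalar conservation law with uniformly convex flux, whose initial data depend smoothly on $d$ parameters. Nothing is assumed about the shocks. Each observable has an explicit order $k\in\{2,3,4\}$: its parametric derivatives of order $k-1$ are bounded, and those of order $k$ are measures. Its variation is always finite for $d\le k$ and can be infinite for $d>k$. For smooth losses and networks, the generalization gap on $N$ low-discrepancy points is $O\big(((\log N)^d/N)^{\min\{1,k/d\}}\big)$, and this is attained whenever $d>k$.
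\end{abstract}

\section{Introduction}
Simulations of a parametric PDE are often run to obtain a single number, such as a force, a mass or an energy. Such an \emph{observable} defines a map
\[
\map(y)=\int_0^T\!\!\int \psi(x,t)\,g(u(x,t,y))\,dx\,dt,\qquad y\in Y=[0,1]^d,
\]
where $u$ is the solution and $y$ collects the inputs. Each value of $\map$ costs one PDE solve, so one would like to learn a surrogate from few values.

Lye, Mishra and Ray \cite{LMR} proposed to train a neural network on low-discrepancy points for this purpose. Mishra and Rusch \cite{MR} analyzed the method with the Koksma--Hlawka inequality, which gives a generalization gap of order $(\log N)^d/N$ for a smoothed loss, provided that $\map$ has finite \emph{Hardy--Krause variation}. They regard this hypothesis as unproblematic for elliptic and parabolic equations. For a transonic flow, however, they measure a slower rate and suggest that shocks may make the variation infinite \cite[Section 4.5]{MR}.

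This leads to a question that makes sense for the simplest equations with shocks: \emph{do shocks destroy the finite variation of an observable, and if so, from which number of parameters onwards?} The results known to us do not answer it.
\begin{itemize}
\item For scalar conservation laws, $L^1$-contraction shows that $\map$ is Lipschitz \cite[Theorem 2.3]{LMR}. The discussion following that theorem expects no bounds on higher derivatives. Lipschitz continuity controls the variation only for $d=1$, and in general gives the discrepancy to the power $1/d$ \cite{Pro}.
\item The sensitivity calculus of optimal control \cite{BM,Ulb,BU} provides first derivatives of such functionals under structural assumptions on the solution. A shock interaction at the time of observation is a known obstruction; see the discussion in \cite{BN}.
\item Li, Liu and Shu \cite{LLS} prove that the position and strength of a shock depend smoothly on the parameters. They assume that a single shock forms, in a non-degenerate way.
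\end{itemize}

We answer the question for $u_t+f(u)_x=0$ with a uniformly convex flux $f$. Shocks may form and merge in any way, and there may be infinitely many of them. The answer is governed by the integer $k$ in table \ref{tab:k}. More precisely, we will
\begin{itemize}
\item Prove that $\map\in C^{k-2,1}$, and that the derivatives of order $k$ are measures, dominated by the second derivatives of one convex function (Theorem \ref{thm:reg}). In particular, the variation is finite for $d\le k$.
\item Bound the generalization gap by the discrepancy to the power $\min\{1,k/d\}$ (Theorem \ref{thm:gap}).
\item Show that both statements are sharp, for every such flux and every non-constant $g$, with smooth initial data that are affine in $y$ (Theorems \ref{thm:sharp} and \ref{thm:lower}).
\end{itemize}

\begin{table}[htbp]
\centering
\caption{The order $k$, which is also the largest $d$ for which the variation is always finite. Here $g$ is non-constant, and space-time test functions are supported in $0<t<T$.}
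\label{tab:k}
\begin{tabular}{lllc}
\toprule
Observable & Integrand $g$ & Regularity of $\map$ & $k$\\
\midrule
terminal time & not affine & $C^{0,1}$ & 2\\
terminal time & affine & $C^{1,1}$ & 3\\
space-time & not in ${\rm span}\{1,u,f(u)\}$ & $C^{1,1}$ & 3\\
space-time & in ${\rm span}\{1,u,f(u)\}$ & $C^{2,1}$ & 4\\
\bottomrule
\end{tabular}
\end{table}

That integration can smooth a kink is familiar from quasi-Monte Carlo theory \cite{GKS} and, for a minimum of finitely many functions, from semi-discrete optimal transport \cite{KMT}. The difficulty here is to find bounds that do not depend on the number or the arrangement of the kinks. We replace the minimum in the Lax--Oleinik formula by a Gibbs average, as in Hopf's solution of the viscous Burgers equation \cite{Hopf}. The new step is a chain of exact identities. They trade parametric derivatives for derivatives in $x$ and $t$, and leave remainders that are bounded by Monge--Amp\`ere measures.

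Section \ref{sec:2} fixes the setting. The regularity theorem and the bound on the generalization gap are proved in section \ref{sec:3}. Section \ref{sec:4} contains the examples that show sharpness.

\section{Problem setup}
\label{sec:2}
\subsection{The parametric conservation law}
Let $u$ be the entropy solution of
\begin{equation}
\label{eq:cl}
\partial_tu+\partial_xf(u)=0\quad\text{in }\R\times(0,T],\qquad u(x,0,y)=\bar u(x,y)=b(x)+w(x,y).
\end{equation}
To leave room for mollification, we let $y$ range over $\hY=[-1,2]^d\supset Y$. We assume throughout that
\begin{itemize}
\item $f\in C^\infty(\R)$ and $f''\ge c_0>0$;
\item $b\in L^\infty(\R)$;
\item $w\in C^\infty(\R\times\hY)$, and $w$ and each of its derivatives are bounded.
\end{itemize}
Let $f^*$ be the Legendre transform of $f$, and set
\begin{equation}
\label{eq:phase}
\Phi(z,x,t,y)=\int_0^z\bar u(\zeta,y)\,d\zeta+tf^*\Big(\frac{x-z}{t}\Big),\qquad
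\omega(z,x,t)=(f')^{-1}\Big(\frac{x-z}{t}\Big).
\end{equation}
We use the Lax--Oleinik formula (\cite{Lax}, \cite[Section 3.4]{Evans}) in the following form. For $t>0$, the minimum $v=\min_z\Phi$ is attained, and all minimizers satisfy $|x-z|\le t\max\{|f'(q)|:|q|\le\|\bar u\|_\infty\}$. For fixed $(t,y)$ and all but countably many $x$, the minimizer $z_*$ is unique, and $u=\partial_xv=\omega(z_*,x,t)$ for almost every $x$.

\subsection{Observables}
Fix $g\in C^\infty(\R)$. A \emph{space-time observable}, as in \cite{LMR,MR}, is a map
\begin{equation}
\label{eq:st}
\map(y)=\int_0^T\!\!\int_\R\psi(x,t)\,g(u(x,t,y))\,dx\,dt,\qquad \psi\in C_c^\infty(\R\times[0,T]).
\end{equation}
If $b\neq0$, we require $\psi$ to vanish near $t=0$. A \emph{terminal observable} is a map
\begin{equation}
\label{eq:term}
\map(y)=\int_\R\psi(x)\,g(u(x,T,y))\,dx,\qquad\psi\in C_c^\infty(\R).
\end{equation}

\begin{definition}
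\label{def:k}
The observable \eqref{eq:term} is \emph{conservative} if $g(u)=\gamma_0+\gamma_1u$. The observable \eqref{eq:st} is conservative if $g(u)=\gamma_0+\gamma_1u+\gamma_2f(u)$ and $\gamma_2\psi(\cdot,T)\equiv0$. Let $\nu$ be the number of integration variables, so that $\nu=1$ in \eqref{eq:term} and $\nu=2$ in \eqref{eq:st}. The \emph{order} of the observable is $k=\nu+2$ if it is conservative, and $k=\nu+1$ otherwise.
\end{definition}

For a conservative observable we put $\tilde\psi=-\gamma_1\partial_x\psi+\gamma_2\partial_t\psi$, omitting the second term if $\nu=1$.

\subsection{Training set and loss function}
Let $y_1,\dots,y_N\in Y$ be the training points. Their star discrepancy with respect to a probability measure $\mu$ on $Y$ is
\[
D_N^*(\mu)=\sup_{\zeta\in Y}\Big|\frac1N\#\{i:y_i\in[0,\zeta]\}-\mu([0,\zeta])\Big|.
\]
For the Lebesgue measure we write $D_N^*$. As in \cite{MR}, \emph{low discrepancy} means $D_N^*\le C(\log N)^d/N$. Given a loss $\ell:\R\to\R$ and a neural network $\map^*$, the generalization and training errors are
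\[
\er_G=\int_Y\ell\big(\map(y)-\map^*(y)\big)\,dy,\qquad
\er_T=\frac1N\sum_{i=1}^N\ell\big(\map(y_i)-\map^*(y_i)\big).
\]
The only property of the network that we use is its smoothness.

\section{Analysis of the observables}
\label{sec:3}
\subsection{Variation and a class of functions}
The Vitali variation of a function on a box is the supremum, over product grids, of the sum of the absolute values of its mixed differences over the cells. The Hardy--Krause variation $V_{HK}(F)$ is the sum of the Vitali variations of $F$ on the faces $Y_\uu$, on which the coordinates outside $\uu$ equal $1$, for $\emptyset\ne\uu\subset\{1,\dots,d\}$. It is lower semicontinuous under pointwise convergence. For smooth $F$ one has \cite{Owen}
\begin{equation}
\label{eq:vhk}
V_{HK}(F)\le\sum_{\uu\ne\emptyset}\int_{Y_\uu}|\partial_\uu F|,\qquad \partial_\uu=\prod_{i\in\uu}\partial_i .
\end{equation}
The Koksma--Hlawka inequality holds for every Borel probability measure $\mu$ on $Y$ \cite{AD}:
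\begin{equation}
\label{eq:kh}
\Big|\frac1N\sum_{i=1}^NF(y_i)-\int_YF\,d\mu\Big|\le V_{HK}(F)\,D_N^*(\mu).
\end{equation}

For a unit vector $e\in\R^d$, write $\partial_e=e\cdot\nabla_y$. By polarization, each partial derivative of order $j$ is a finite linear combination of operators $\partial_e^j$, with $e$ in the span of the coordinate directions involved.

\begin{definition}
Let $k\ge2$. A function $F\in C^{k-2,1}(\hY)$ belongs to $\mathcal D^k$ if there is a convex Lipschitz function $E$ on $\hY$ with the following property: for every unit vector $e$, both functions $E\pm\partial_e^{k-2}F$ are convex on every segment of $\hY$ parallel to $e$. We set $\|F\|_k=\|F\|_{C^{k-2,1}}+\inf_E\Lip(E)$.
\end{definition}

Equivalently, $|\partial_e^kF|\le\partial_e^2E$ as measures on each such segment. The mass of these measures is at most $2\Lip(E)$. By Fubini's theorem and polarization, all derivatives of $F$ of order $k$ are finite measures. Every $C^k$ function belongs to $\mathcal D^k$, with $E$ a multiple of $|y|^2$.

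\subsection{Regularity of the parameters to observable map}
Our main result is the following.

\begin{theorem}
\label{thm:reg}
Every observable $\map$ of order $k$ belongs to $\mathcal D^k$. Moreover, $\|\map\|_k$ has a bound that depends on $b$ only through $\|b\|_\infty$.
\end{theorem}

The proof needs some notation and three lemmas.

\paragraph{Regularization.}
If $b=0$, the method of characteristics shows that $u$ is smooth in $(x,t,y)$ on a short initial time interval. That interval contributes a smooth function of $y$ to \eqref{eq:st}, which we remove with a cut-off in time. Thus we may always work on a box
\[
K=[-R,R]\times[\tau,T],\qquad0<\tau<T,
\]
where $\psi$ is supported in $|x|<R$ and, if $\nu=2$, in $t>\tau$. Fix a compact interval $I$ containing all minimizers of $\Phi$ for $(x,t,y)\in K\times\hY$.

For $\epsilon>0$, let $z_0,z_1,\dots$ be independent random points of $I$, with density proportional to $e^{-\Phi(z,x,t,y)/\epsilon}$. We denote expectations by $\av{\cdot}$, and put
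\[
v^\epsilon(x,t,y)=-\epsilon\log\int_Ie^{-\Phi/\epsilon}\,dz .
\]
Let $\map^\epsilon$ be obtained from $\map$ by replacing $g(u)$ with $\av{g(\omega)}$. It is a smooth function of $y$. Where the minimizer is unique, the law of $z_0$ converges to the point mass at $z_*$. Hence $\map^\epsilon\to\map$ pointwise on $\hY$, by dominated convergence.

From \eqref{eq:phase},
\[
\partial_x\Phi=\omega,\qquad\partial_t\Phi=-f(\omega)=:\phi,\qquad\partial_e\Phi=\int_0^z\partial_ew(\zeta,y)\,d\zeta=:h .
\]
These three functions are smooth and do not involve $b$. In this subsection, a \emph{smooth} function of $z_0,\dots,z_m\in I$ may also depend smoothly on $(x,t,y)\in K\times\hY$ and on the unit vector $e$. Symmetry always refers to the variables $z_i$. Constants $C$ do not depend on $\epsilon$, $e$ or the point, and they depend on $b$ only through $I$.

\paragraph{Determinants.}
For functions $a_1,\dots,a_m$ of one variable $z$, let $\Det(a_1,\dots,a_m)$ be the determinant with rows $(1,a_1(z_i),\dots,a_m(z_i))$, $0\le i\le m$. We need
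\begin{align*}
G_0&=1,&G_1&=\Det(\omega),&G_2&=\Det(\omega,\phi),\\
H_1&=\Det(h),&H_2&=\Det(\omega,h),&H_3&=\Det(\omega,\phi,h).
\end{align*}
With $\omega_i=\omega(z_i)$ and indices running from $0$ to $m$, set
\[
Z_m=\prod_{i<j}(z_j-z_i),\qquad V_m=\prod_{i<j}(\omega_j-\omega_i),\qquad
[a]_m=\sum_{i}\frac{a(z_i)}{\prod_{j\ne i}(\omega_i-\omega_j)} .
\]
Thus $[a]_m$ is the divided difference of $a$ with respect to $\omega$, and $\Det(\omega,\dots,\omega^{m-1},a)=V_m[a]_m$.

Every smooth antisymmetric function is $Z_m$ times a smooth symmetric function, by Hadamard's lemma applied to one factor $z_j-z_i$ at a time. We have $\partial_z\omega<0$, $G_1=V_1$, $G_2=V_2[\phi]_2$ and $[\phi]_2\le-c_0/2$. So $V_m/Z_m$ and $G_m/Z_m$ never vanish, and division of a smooth antisymmetric function by $V_m$ or $G_m$ gives a smooth symmetric function. In particular, $[a]_m$ is smooth, and hence bounded, whenever $a$ is smooth.

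Let $\mathcal F_m$ be the space of functions $Z_m^2B$ with $B$ smooth and symmetric. It is stable under $\partial_x$, $\partial_t$, $\partial_e$ and under multiplication by smooth symmetric functions. For $F\in\mathcal F_m$, define
\[
M_m[F](t,y)=\epsilon^{-m}\int_{-R}^R\av{F}\,dx .
\]
Informally, $M_1$, $M_2$ and $M_3$ record shocks, collisions of two shocks and collisions of three shocks. The first lemma bounds these quantities in spite of the factor $\epsilon^{-m}$.

\begin{lemma}
\label{lem:ma}
\begin{itemize}
\item[(i)] For fixed $F\in\mathcal F_m$, we have $|M_m[F]|\le C$ if $m\le1$, and $\int_\tau^T|M_2[F]|\,dt\le C$ if $m=2$.
\item[(ii)] There is a convex function $E^\epsilon$ on $\hY$, independent of $e$ and with $\Lip(E^\epsilon)\le C$, such that
\[
\Gamma^\epsilon:=M_2[H_2^2]\big|_{t=T}+\int_\tau^TM_3[H_3^2]\,dt\le\partial_e^2E^\epsilon
\]
as measures on every segment parallel to $e$.
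\end{itemize}
\end{lemma}

\begin{proof}
With $\nabla=\nabla_{x,t,y}$, differentiation gives
\[
\nabla v^\epsilon=\av{\nabla\Phi},\qquad\nabla^2v^\epsilon=\av{\nabla^2\Phi}-\epsilon^{-1}\Cov(\nabla\Phi).
\]
For a large constant $C_1$, the function $W=C_1|(x,t,y)|^2-v^\epsilon$ therefore satisfies
\begin{equation}
\label{eq:W}
|\nabla W|\le C_2,\qquad\nabla^2W\ge{\rm Id}+\epsilon^{-1}\Cov(\nabla\Phi)\qquad\text{on }K\times\hY .
\end{equation}
Expanding the determinants and using independence yields Andr\'eief's identity,
\[
\av{\Det(a_1,\dots,a_m)^2}=(m+1)!\,\det\Cov(a_1,\dots,a_m).
\]
The determinant is monotone on positive semidefinite matrices. Hence
\begin{equation}
\label{eq:dets}
\begin{aligned}
\epsilon^{-1}\av{G_1^2}&\le2\,\partial_x^2W,&\qquad\epsilon^{-2}\av{G_2^2}&\le6\det\nabla^2_{x,t}W,\\
\epsilon^{-2}\av{H_2^2}&\le6\det\nabla^2_{x,e}W,&\epsilon^{-3}\av{H_3^2}&\le24\det\nabla^2_{x,t,e}W,
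\end{aligned}
\end{equation}
where the subscripts list the directions in which the Hessian is taken.

(i) For $m\le2$, every $F\in\mathcal F_m$ satisfies $|F|\le CG_m^2$. The integral of the Hessian determinant of a uniformly convex function is the volume of the image of its gradient. So the claim follows from \eqref{eq:W} and the first line of \eqref{eq:dets}.

(ii) Let $p=x\in P=[-R,R]$ with $t=T$, or let $p=(x,t)\in P=K$. In either case, use the partial Legendre transform to define
\[
E_\xi(y)=\min_{p\in P}\big(W(p,y)-\xi\cdot p\big),\qquad E_P(y)=\int_{|\xi|\le C_2}E_\xi(y)\,d\xi .
\]
Each $E_\xi$ is $C_2$-Lipschitz, and it is convex because $W$ is jointly convex. On a segment parallel to $e$, the measure $\partial_e^2E_\xi$ is thus nonnegative. Consider the open part of the segment where the unique minimizer $p$ lies in the interior of $P$. There $\xi=\nabla_pW(p,y)$, and the implicit function theorem gives
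\[
\partial_e^2E_\xi=W_{ee}-W_{ep}W_{pp}^{-1}W_{pe}=\frac{\det\nabla^2_{p,e}W}{\det\nabla_p^2W}.
\]
We discard the rest of the measure, integrate in $\xi$, and substitute $\xi=\nabla_pW(p,y)$. This gives
\[
\partial_e^2E_P\ge\int_P\det\nabla^2_{p,e}W\,dp .
\]
By the second line of \eqref{eq:dets}, we can take $E^\epsilon=6E_{[-R,R]}+24E_K$.
\end{proof}

The second lemma computes a parametric derivative of $M_m[F]$. For an antisymmetric function $A(z_0,\dots,z_m)$, define the antisymmetric function
\[
(\mathsf SA)(z_0,\dots,z_{m+1})=\sum_{i=0}^{m+1}(-1)^{m+1-i}A(\hat z_i),
\]
where $\hat z_i$ is the list $z_0,\dots,z_{m+1}$ with $z_i$ omitted.

\begin{lemma}
\label{lem:diff}
Let $m\in\{0,1,2\}$, and let $F\in\mathcal F_m$ vanish near $|x|=R$. Then
\begin{equation}
\label{eq:diff}
\partial_eM_m[F]=M_m[F^\flat]+M_{m+1}[F^\sharp]-\partial_tM_m[\beta_mF],
\end{equation}
where $\beta_0=\beta_1=0$, $\beta_2=-H_2/G_2$, $F^\flat\in\mathcal F_m$, and
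\[
F^\sharp=\frac{m+1}{m+2}\,H_{m+1}\,\mathsf S(F/G_m)\in\mathcal F_{m+1}.
\]
The functions $F^\flat$ and $F^\sharp$ vanish near $|x|=R$, and their construction involves neither $\epsilon$ nor $b$.
\end{lemma}

\begin{proof}
Put $\alpha_0=0$, $\alpha_1=-H_1/G_1$ and $\alpha_2=-\Det(h,\phi)/G_2$. Then $\alpha_m$ and $\beta_m$ are smooth symmetric functions of $z_0,\dots,z_m$. By Cramer's rule,
\[
\chi(z)=h(z)+\alpha_m\omega(z)+\beta_m\phi(z)
\]
takes the same value at $z_0,\dots,z_m$. Column operations replace the last column of $H_{m+1}$ by $\chi-\chi(z_0)$, so that
\begin{equation}
\label{eq:H}
H_{m+1}=\big(\chi(z_{m+1})-\chi(z_0)\big)\,G_m(z_0,\dots,z_m).
\end{equation}

For $\partial\in\{\partial_e,\partial_x,\partial_t\}$ and a smooth function $B(z_0,\dots,z_m)$, differentiating the product density gives
\[
\partial\av{B}=\av{\partial B}+\frac1\epsilon\sum_{i=0}^m\av{B\,\big(\partial\Phi(z_{m+1})-\partial\Phi(z_i)\big)}.
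\]
Apply this to the pairs $(\partial_e,F)$, $(\partial_x,\alpha_mF)$ and $(\partial_t,\beta_mF)$, and add. With $F^\flat=\partial_eF+\partial_x(\alpha_mF)+\partial_t(\beta_mF)$ and $A=F/G_m$, we obtain from \eqref{eq:H} that
\[
\partial_e\av F+\partial_x\av{\alpha_mF}+\partial_t\av{\beta_mF}=\langle F^\flat\rangle+\frac{m+1}{\epsilon}\av{A(z_0,\dots,z_m)H_{m+1}}.
\]
The $z_i$ are exchangeable and $H_{m+1}$ is antisymmetric. So the last expectation equals $(-1)^{m+1-i}\av{A(\hat z_i)H_{m+1}}$ for each $i$. Averaging over $i$ turns the last term into $\epsilon^{-1}\langle F^\sharp\rangle$. Here $F^\sharp\in\mathcal F_{m+1}$, since it is a product of two smooth antisymmetric functions. Multiplying by $\epsilon^{-m}$ and integrating in $x$ proves \eqref{eq:diff}.
\end{proof}

In general $F^\sharp$ contains one factor $H_{m+1}$, whereas Lemma \ref{lem:ma}(ii) needs two. The third lemma shows that the second factor is present in the terms for which we need it.

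\begin{lemma}
\label{lem:square}
Let $a\in\mathcal F_0$, and set $F_1=a^\sharp$, $F_2=F_1^\sharp$ and $F_3=F_2^\sharp$. Then $|F_2|\le CH_2^2$ and $|F_3|\le CH_3^2$.
\end{lemma}

\begin{proof}
By continuity, we may assume that the $z_i$ are distinct. We use two identities, both immediate from the definitions. First, for a symmetric function $B$ of $m+1$ variables,
\begin{equation}
\label{eq:S}
\mathsf S(V_mB)=V_{m+1}\sum_{i=0}^{m+1}\frac{B(\hat z_i)}{\prod_{j\ne i}(\omega_i-\omega_j)} .
\end{equation}
The sum is the divided difference of order $m+1$ of any function with the values $B(\hat z_i)$ at the nodes $\omega_i$. Second, for any function $a$ of one variable,
\begin{equation}
\label{eq:L}
[a]_m(\hat z_i)=L_a(\omega_i),\qquad L_a(\zeta):=[\omega a]_{m+1}-\zeta\,[a]_{m+1}.
\end{equation}

Since $\mathsf Sa=a(z_0)-a(z_1)$, we have $F_1/G_1=-\frac12V_1[h]_1[a]_1$. We apply \eqref{eq:S} and \eqref{eq:L} with $m=1$. The second divided difference of the quadratic $L_hL_a$ is its leading coefficient $[h]_2[a]_2$. As $H_2=V_2[h]_2$, it follows that
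\begin{equation}
\label{eq:F2}
F_2=-\tfrac13\,H_2^2\,[a]_2 .
\end{equation}
This proves the first bound.

Next, $F_2/G_2=-\frac13V_2[h]_2^2[a]_2/[\phi]_2$. We apply \eqref{eq:S} and \eqref{eq:L} with $m=2$, and need the third divided difference of $L_h^2L_a/L_\phi$. We claim that it equals
\begin{equation}
\label{eq:res}
-\frac{J_h^2J_a}{\prod_{i=0}^3L_\phi(\omega_i)},\qquad\text{where }J_a:=[\omega\phi]_3[a]_3-[\phi]_3[\omega a]_3 .
\end{equation}
Note that $|L_\phi(\omega_i)|\ge c_0/2$ by \eqref{eq:L}. Suppose that $[\phi]_3\ne0$, and let $\zeta_0$ be the zero of $L_\phi$. Then $L_h^2L_a/L_\phi$ is the sum of a quadratic polynomial and $L_h(\zeta_0)^2L_a(\zeta_0)/L_\phi$. The third divided difference of $1/L_\phi$ is $[\phi]_3^3/\prod_iL_\phi(\omega_i)$. Moreover $[\phi]_3L_a(\zeta_0)=-J_a$, and likewise for $h$. This proves the claim. The case $[\phi]_3=0$ follows by continuity in the slope of $L_\phi$.

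Finally, $H_3=V_3J_h$. Indeed, both sides are alternating bilinear forms in the values of $(\phi,h)$ at the four nodes. Both vanish if one argument is affine in $\omega$, and both equal $V_3$ at $(\omega^2,\omega^3)$. Together with \eqref{eq:res}, this gives
\[
F_3=\frac14\,H_3^2\,\frac{J_hJ_a}{\prod_{i=0}^3L_\phi(\omega_i)} .
\]
The functions $J_h$ and $J_a$ are bounded, so the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $a\in\mathcal F_0$ vanish near $|x|=R$. We apply Lemma \ref{lem:diff} three times. Writing $*$ for elements of the appropriate space $\mathcal F_m$ that do not depend on $\epsilon$, we get
\begin{align*}
\partial_eM_0[a]&=M_0[*]+M_1[F_1],\\
\partial_e^2M_0[a]&=M_0[*]+M_1[*]+M_2[F_2],\\
\partial_e^3M_0[a]&=M_0[*]+M_1[*]+M_2[*]+M_3[F_3]-\partial_tM_2[\beta_2F_2].
\end{align*}
If $\nu=1$, put $U_a=M_0[a]|_{t=T}$. If $\nu=2$, assume also that $a$ vanishes near $t=\tau$, and put $U_a=\int_\tau^TM_0[a]\,dt$. The time derivative in the third line then integrates to $M_2[\beta_2F_2]|_{t=T}$, and $|\beta_2F_2|\le CH_2^2$. In both cases, Lemmas \ref{lem:ma}(i) and \ref{lem:square} yield
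\begin{equation}
\label{eq:U}
|\partial_e^jU_a|\le C\quad(0\le j\le\nu),\qquad|\partial_e^{\nu+1}U_a|\le C(1+\Gamma^\epsilon).
\end{equation}

For every observable, $\map^\epsilon=U_a$ with $a=\psi g(\omega)$. For a conservative observable, we use $\av\omega=\partial_xv^\epsilon$ and $\av{f(\omega)}=-\partial_tv^\epsilon$, and integrate by parts. There are no boundary terms, by Definition \ref{def:k}. Hence $\map^\epsilon$ is a constant plus the integral of $\tilde\psi v^\epsilon$, and $\partial_e\map^\epsilon=U_a$ with $a=\tilde\psi h$. In all cases, \eqref{eq:U} gives
\[
|\partial_e^j\map^\epsilon|\le C\quad(0\le j\le k-1),\qquad|\partial_e^k\map^\epsilon|\le C(1+\Gamma^\epsilon).
\]

By polarization, $\map^\epsilon$ is bounded in $C^{k-1}(\hY)$. Therefore $\map\in C^{k-2,1}$ and $\map^\epsilon\to\map$ in $C^{k-2}$. By Lemma \ref{lem:ma}(ii), the functions
\[
C\big(|y|^2/2+E^\epsilon(y)-E^\epsilon(0)\big)\pm\partial_e^{k-2}\map^\epsilon(y)
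\]
are convex on all segments parallel to $e$. By the Arzel\`a--Ascoli theorem, $E^\epsilon-E^\epsilon(0)$ converges uniformly along a sequence $\epsilon\to0$. Convexity and the Lipschitz bounds pass to the limit.
\end{proof}

\subsection{Estimates on the generalization error}
We now turn this regularity into a quadrature estimate. Non-uniform measures are included because they are needed in section \ref{sec:4}.

\begin{lemma}
\label{lem:qmc}
Let $F\in\mathcal D^k$. If $d\le k$, then $V_{HK}(F)\le C\|F\|_k$. For every $d$, and every probability measure $\mu$ on $Y$ with density at most $2$,
\begin{equation}
\label{eq:qmc}
\Big|\frac1N\sum_{i=1}^NF(y_i)-\int_YF\,d\mu\Big|\le C\|F\|_k\,D_N^*(\mu)^{\min\{1,k/d\}} .
\end{equation}
The constants depend only on $d$ and $k$.
\end{lemma}

\begin{proof}
Assume that $\|F\|_k=1$, and choose $E$ with $\Lip(E)\le2$. Put $m=d(k+d)$ and $\delta=1/n$, for an integer $n\ge m$. With a smooth probability density $\rho$ supported in the unit ball, define on $Y$
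\[
F_\delta(y)=\sum_{j=1}^k(-1)^{j+1}\binom kj\int F(y+j\delta\zeta)\,\rho(\zeta)\,d\zeta .
\]
This is the convolution of $F$ with a kernel whose derivatives of order $j$ have $L^1$-norm $O(\delta^{-j})$.

\emph{Step 1: the variation.} In \eqref{eq:vhk} for $F_\delta$, the terms with $|\uu|<k$ are bounded. If $|\uu|\ge k$, we put $|\uu|-k$ derivatives on the kernel. The other $k$ form a combination of operators $\partial_e^k$ with $e$ parallel to $Y_\uu$, and $\partial_e^kF$ has mass at most $4$ on each segment parallel to $e$. By Fubini's theorem,
\begin{equation}
\label{eq:vd}
V_{HK}(F_\delta)\le C\max\{1,\delta^{k-d}\}.
\end{equation}
If $d\le k$, we let $\delta\to0$ to get $V_{HK}(F)\le C$, and \eqref{eq:qmc} follows from \eqref{eq:kh}. From now on, let $d>k$.

\emph{Step 2: the remainder.} Write $\Delta_\eta F(y)=F(y+\eta)-F(y)$. Then $F-F_\delta=(-1)^k\int\Delta^k_{\delta\zeta}F\,\rho(\zeta)\,d\zeta$. For $e=\eta/|\eta|$, the difference $\Delta_\eta^kF(y)$ is $|\eta|^{k-2}$ times an average of $\Delta_\eta^2\partial_e^{k-2}F(y+\theta\eta)$ over $0\le\theta\le k-2$. So the definition of $\mathcal D^k$ gives
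\begin{equation}
\label{eq:fd}
|\Delta_\eta^kF(y)|\le|\eta|^{k-2}\max_{0\le\theta\le k-2}\Delta_\eta^2E(y+\theta\eta).
\end{equation}
Divide $Y$ into $n^d$ cubes of side $\delta$, and let $Q$ be one of them, with centre $c$. For $y\in Q$ and $|\eta|\le\delta$, all points occurring in \eqref{eq:fd} lie in the convex hull of the points $c\pm m\delta e_i\in\hY$, where $e_i$ are the coordinate vectors. Subtract from $E$ a supporting affine function at $c$. This does not change second differences. The result is nonnegative and convex, so on the convex hull it is at most the sum of its values at the vertices, which is
\[
\Omega_Q=\sum_{i=1}^d\big(E(c+m\delta e_i)-2E(c)+E(c-m\delta e_i)\big).
\]
Hence $\sup_Q|F-F_\delta|\le2\delta^{k-2}\Omega_Q$. Along a row of cubes in direction $e_i$, the $i$-th summands telescope to $2m$ first differences, each of size at most $2m\delta$. Therefore $\sum_Q\Omega_Q\le C\delta^{2-d}$, and
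\begin{equation}
\label{eq:sumQ}
\sum_Q\sup_Q|F-F_\delta|\le C\delta^{k-d}.
\end{equation}

\emph{Step 3: the choice of $\delta$.} Let $D=D_N^*(\mu)\in(0,1]$. Each cube has mass at most $2\delta^d+2^dD$, both for $\mu$ and for the empirical measure of the points. We use \eqref{eq:sumQ} for $F-F_\delta$, and \eqref{eq:kh} and \eqref{eq:vd} for $F_\delta$. The left side of \eqref{eq:qmc} is then at most $C(\delta^k+\delta^{k-d}D)$. The choice $n=m\lceil D^{-1/d}\rceil$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:gap}
Let $\map$ be an observable of order $k$. If $d\le k$, then $V_{HK}(\map)<\infty$. For every $d$, every loss $\ell\in C^k(\R)$, every network with $\|\map^*\|_{C^k(\hY)}\le B$ and every training set,
\begin{equation}
\label{eq:gap}
|\er_G-\er_T|\le C\,(D_N^*)^{\min\{1,k/d\}} .
\end{equation}
Here $C$ depends only on $d$, $k$, $\ell$, $B$ and $\|\map\|_k$.
\end{theorem}

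\begin{proof}
The first claim follows from Theorem \ref{thm:reg} and Lemma \ref{lem:qmc}. For the second, let $F=\map-\map^*\in\mathcal D^k$, with convex function $E$. Clearly $\ell\circ F\in C^{k-2,1}$. On a segment, the chain rule expresses $(\ell\circ F)^{(k-1)}$ as $\ell'(F)F^{(k-1)}$ plus a $C$-Lipschitz function. The product rule for a Lipschitz function and a function of bounded variation gives $|(\ell\circ F)^{(k)}|\le C(1+E'')$ as measures. Thus $\|\ell\circ F\|_k\le C$, and Lemma \ref{lem:qmc} applies.
\end{proof}

\begin{remark}
The squared loss is covered directly. For the absolute loss, one can take for $\ell$ a smooth function within $\delta$ of $|\cdot|$, as in \cite{MR}. For $d\le k$ and low-discrepancy points, this gives $\er_G\le\er_T+C_\delta(\log N)^d/N+2\delta$. This is the conclusion of \cite[Lemma 3.5]{MR}, now without a hypothesis on the variation of $\map$. In either case, a rate in $N$ requires that the trained networks stay bounded in $C^k$.
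\end{remark}

\begin{remark}
On low-discrepancy points, \eqref{eq:gap} decays faster than $N^{-1/2}$ exactly when $d<2k$. This allows up to seven parameters for conservative space-time observables. The bound $(D_N^*)^{1/d}$ from Lipschitz continuity allows only one. Note also that an activation function of class $C^4$ suffices in every dimension.
\end{remark}

\section{Examples}
\label{sec:4}
Owen \cite{Owen} showed that $f_{d,r}(y)=(s(y)-\frac12)_+^r$, where $s(y)$ is the sum of the coordinates of $y$, has infinite variation for $d\ge r+2$. Mishra and Rusch use $f_{d,1}$ as an example of a ReLU network with infinite variation. We show that colliding shocks produce the same functions as observables.

\subsection{Simultaneous collision of shocks}
\begin{theorem}
\label{thm:sharp}
Let $g$ be non-constant and $\psi\not\equiv0$. If $\nu=2$, let $\psi$ be supported in $0<t<T$. Let $k$ be the order of the observable. For every $d$, there are initial data with $b=0$ and $w$ affine in $y$ such that
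\begin{equation}
\label{eq:form}
\map(y)=\Lambda_0(s(y))+\Lambda_1(s(y))\,f_{d,k-1}(y),
\end{equation}
where $\Lambda_0,\Lambda_1\in C^\infty(\R)$ and $\Lambda_1(\frac12)\ne0$. Consequently $\map\notin C^{k-1}(Y)$, and $V_{HK}(\map)=\infty$ if $d>k$.
\end{theorem}

\begin{proof}
\emph{Step 1: the states.} For states $u_0>\dots>u_{\nu+1}$, put
\[
p=x,\quad a_j=u_j\quad\text{if }\nu=1;\qquad\quad p=(x,t),\quad a_j=(u_j,-f(u_j))\quad\text{if }\nu=2 .
\]
Since $f$ is strictly convex, any $\nu+1$ of the points $a_j\in\R^\nu$ are affinely independent. So there are unique numbers $\lambda_j$, all non-zero, with
\[
\sum_j\lambda_j=0,\qquad\sum_j\lambda_ja_j=0,\qquad\lambda_{\nu+1}=1 .
\]
If the observable is not conservative, then $g$ is linearly independent of $1,u$ (for $\nu=1$) or of $1,u,f$ (for $\nu=2$). We can then choose the states so that $\sum_j\lambda_jg(u_j)\ne0$, and we choose $p_*$ with $\psi(p_*)\ne0$. If it is conservative, we take any states, and choose $p_*$ with $\tilde\psi(p_*)\ne0$. This is possible because $\tilde\psi$ is a derivative of the compactly supported function $\psi$ in a non-zero direction.

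Write $p_*=(x_*,t_*)$ if $\nu=2$, and $x_*=p_*$, $t_*=T$ if $\nu=1$. With a real parameter $\eta$, define
\[
\Pi_j(x,t,\eta)=u_j(x-x_*)-f(u_j)(t-t_*)+\eta\,\mathbf 1_{\{j=\nu+1\}} .
\]
For $\eta=0$, the function $\partial_x\min_j\Pi_j$ has $\nu+1$ shocks, which meet at $(x_*,t_*)$. At $t=0$ they are located at
\[
\xi_j=x_*-t_*\frac{f(u_j)-f(u_{j+1})}{u_j-u_{j+1}},\qquad\xi_0<\dots<\xi_\nu .
\]

\emph{Step 2: smooth initial data.} Choose $\tau\in(0,T)$ such that the observable only involves times $t>\tau$. Choose $r>0$ so small that the intervals $[\xi_j-r,\xi_j+r]$ are disjoint and $8r\le\tau c_0\min_j(u_j-u_{j+1})$. Let $\rho_r$ be an even mollifier that is positive exactly on $(-r,r)$. Let $\chi$ be a smooth step from $0$ to $1$, with $\chi'$ supported in $[\xi_\nu-r/2,\xi_\nu+r/2]$. Set
\[
\bar v=\rho_r*\min_j\Pi_j(\cdot,0,0)+\eta\chi,\qquad\bar u=\bar v',\qquad\eta=\kappa\big(s(y)-\tfrac12\big).
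\]
For small $\kappa>0$, the function $\bar v$ is concave for all $y\in\hY$. It equals $\Pi_j(\cdot,0,\eta)$ on the $j$-th component of the complement of the intervals.

Write $\bar v(z)=\min_q(qz+c(q))$, where $q\in[u_{\nu+1},u_0]$ and $c(q)=\max_z(\bar v(z)-qz)$. We use $\bar v$ as the primitive of $\bar u$ in \eqref{eq:phase} and exchange the two minima. This gives Hopf's formula for concave data,
\[
v(x,t)=\min_q\big(qx-tf(q)+c(q)\big).
\]
At $q=u_j$, the expression in brackets equals $\Pi_j$. Let $q\in[u_{j+1},u_j]$, and let $\varrho$ be its distance to the nearer endpoint. The maximum defining $c(q)$ is attained in $[\xi_j-r,\xi_j+r]$. So $c(q)+\xi_jq$ is $r$-Lipschitz, and $c$ lies at most $2r\varrho$ below its chord. On the other hand, $-tf$ lies at least $tc_0(u_j-u_{j+1})\varrho/4$ above its chord. For $t\ge\tau$, the minimum is therefore attained at one of the states:
\[
v=\min_j\Pi_j\qquad\text{for }t\ge\tau .
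\]
At these times, $u=u_j$ on the cell $\mathcal C_j(\eta)=\{p\in\R^\nu:\Pi_i>\Pi_j\text{ for all }i\ne j\}$.

\emph{Step 3: integrals over the cells.} We claim that, for $\varphi\in C_c^\infty(\R^\nu)$,
\begin{equation}
\label{eq:cell}
\int_{\mathcal C_j(\eta)}\varphi\,dp=A_j(\eta)+\eta_+^\nu B_j(\eta),\qquad B_j(0)=c_1\lambda_j\varphi(p_*),
\end{equation}
where $A_j,B_j$ are smooth and $c_1\ne0$ does not depend on $j$. We flip inequalities, as in the signed decompositions of polytopes \cite{Law}. The indicator of $\mathcal C_j$ is $\prod_{i\ne j}\mathbf 1_{\{\Pi_i>\Pi_j\}}$. For each $i$ with $\lambda_i<0$, replace the factor by $1-\mathbf 1_{\{\Pi_i<\Pi_j\}}$, and expand the product.

All terms but one involve at most $\nu$ half-spaces, whose normals $a_i-a_j$ are linearly independent. Such an intersection is a fixed set translated by a multiple of $\eta$, so it contributes a smooth function. The remaining term is $\sigma_j=\prod_{i\ne j}\sgn\lambda_i$ times the indicator of
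\[
\{p:\lambda_i(\Pi_i-\Pi_j)>0\text{ for all }i\ne j\}.
\]
Since $\sum_{i\ne j}\lambda_i(\Pi_i-\Pi_j)=\eta$, this set is empty for $\eta\le0$. For $\eta>0$ it equals $p_*+\eta S_j$, with a fixed simplex $S_j$. Hence $B_j(\eta)=\sigma_j\int_{S_j}\varphi(p_*+\eta p)\,dp$.

To compute $|S_j|$, fix $l\ne j$ and $\eta=1$. The map $p\mapsto(\lambda_i(\Pi_i-\Pi_j))_{i\ne j,l}$ sends $p_*+S_j$ onto the standard simplex. By Cramer's rule, $|\det(a_i-a_j)_{i\ne j,l}|=\vartheta|\lambda_l|$, with $\vartheta>0$ independent of $j$ and $l$. So $\sigma_j|S_j|=\lambda_j/(\nu!\,\vartheta\prod_i\lambda_i)$, which proves \eqref{eq:cell}.

\emph{Step 4: the observable.} In the non-conservative case, $\map=\sum_jg(u_j)\int_{\mathcal C_j}\psi$. Then \eqref{eq:cell} gives \eqref{eq:form}, because $\psi(p_*)\sum_j\lambda_jg(u_j)\ne0$. In the conservative case, $\map$ is a constant plus $\int\tilde\psi\min_j\Pi_j\,dp$. Its derivative in $\eta$ is $\int_{\mathcal C_{\nu+1}}\tilde\psi$, and integrating \eqref{eq:cell} gives \eqref{eq:form}.

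Finally, let $d>k$. Following Owen's argument, take the uniform grid of mesh $1/n$ with $n$ even, and consider the cells whose top vertex has $s=\frac12+\frac1n$. For large $n$ there are at least $cn^{d-1}$ of them, with $c>0$. On each, $f_{d,k-1}$ vanishes at all other vertices, so the mixed difference of $\map$ is $\Lambda_1(\frac12+\frac1n)n^{1-k}+O(n^{-d})$. The sum of their absolute values grows like $n^{d-k}$, and $V_{HK}(\map)=\infty$.
\end{proof}

\begin{remark}
For Burgers' equation, take the states $1,0,-1$ and $g(u)=u^2$ in \eqref{eq:term}, with $\psi=1$ near $x_*=0$. At time $T$, the middle state occupies an interval of length $\eta_+$. For small $\kappa$, therefore,
\[
\map(y)=\int_\R\psi\,dx-\kappa\max\big\{s(y)-\tfrac12,0\big\}.
\]
Up to an affine change of the output, this local kinetic energy is exactly the ReLU network of \cite[Remark 3.9]{MR}.
\end{remark}

\subsection{Low-discrepancy sets that attain the bound}
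Infinite variation alone only shows that \eqref{eq:kh} gives no information. We now show that the rate can really drop to the one in \eqref{eq:gap}. We use a theorem of Aistleitner, Bilyk and Nikolov \cite{ABN}: for every Borel probability measure $\mu$ on $Y$ and every $N\ge2$, there are $N$ points in $Y$ with $D_N^*(\mu)\le C_d(\log N)^{d-1/2}/N$.

\begin{theorem}
\label{thm:lower}
Let $d>k$, let $\map$ be as in Theorem \ref{thm:sharp}, and let $\ell$ be the squared loss. Let $\map^*$ be a constant different from $\Lambda_0(\frac12)$. There is $c>0$ such that, for all large $N$, some training set of $N$ points satisfies
\[
D_N^*\le\frac{(\log N)^d}{N}\qquad\text{and}\qquad\er_G-\er_T\ge c\left(\frac{(\log N)^d}{N}\right)^{k/d}.
\]
\end{theorem}

\begin{proof}
The function $F=(\map-\map^*)^2$ belongs to $\mathcal D^k$. It equals $\Lambda(s(y))$, where $\Lambda\in C^{k-2}$ is piecewise smooth and $\Lambda^{(k-1)}$ has a single, non-zero jump at $\frac12$. Let $\mathsf b$ be the density of $s(y)$ for uniformly distributed $y$. It is a compactly supported $C^{d-2}$ spline with $\mathsf b(\frac12)>0$. As $d-2\ge k-1$, the derivative $(\Lambda\mathsf b)^{(k-1)}$ also has a single, non-zero jump. Repeated integration by parts shows that, for some $c_2>0$ and all large integers $n$,
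\[
\hat F_n:=\int_YF(y)e^{2\pi ins(y)}\,dy=\int_\R\Lambda(s)\mathsf b(s)e^{2\pi ins}\,ds
\quad\text{satisfies}\quad|\hat F_n|\ge c_2n^{-k}.
\]
Let $\mu_n$ be the probability measure on $Y$ with density $1-\cos(2\pi ns(y)-\arg\hat F_n)$. Then
\[
\int_YF\,dy-\int_YF\,d\mu_n=|\hat F_n| .
\]
The integral of $e^{2\pi ins(y)}$ over a box factorizes. Hence $\mu_n$ and the Lebesgue measure differ by at most $(\pi n)^{-d}$ on every box.

Take $n=\lfloor N^{1/d}/\log N\rfloor$. By \cite{ABN}, there are $N$ points with $D_N^*(\mu_n)=o(n^{-d})$. For large $N$ they satisfy $D_N^*\le(\pi n)^{-d}+o(n^{-d})\le(\log N)^d/N$. By Lemma \ref{lem:qmc}, their training error is $\int F\,d\mu_n+o(n^{-k})$. Thus $\er_G-\er_T\ge\frac12c_2n^{-k}$ for large $N$.
\end{proof}

\section{Conclusion}
We asked whether shocks are compatible with the finite Hardy--Krause variation that underlies training on low-discrepancy points. For scalar conservation laws in one space dimension with uniformly convex flux, they are, up to a critical number of parameters. This number is two for a general observable at a fixed time. Averaging in time raises it by one, and so does observing a conservative quantity. Above the critical number $k$, a single collision of two or three shocks can make the variation infinite. The worst generalization gap over low-discrepancy sets then has order $N^{-k/d}(\log N)^k$.

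The analysis has three main limitations. It rests on the Lax--Oleinik formula, so it does not cover non-convex fluxes, several space dimensions or systems; in particular, the airfoil problem of \cite{MR} remains open. The initial data may be rough, but the part that depends on the parameters must be smooth, which excludes initial jumps of uncertain size or position. Finally, Theorem \ref{thm:lower} concerns the worst low-discrepancy sets, and a particular construction such as Sobol' points may do better on a given observable.

\end{document}
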